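# Quadratic programming with one negative eigenvalue is solvable in time $1.62^m$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis [1990] showed that an optimum of a quadratic program is determined by its active constraints, so a program with $m$ inequalities can be solved by trying $2^m$ sets. We show that half of the active constraints suffice when the Hessian has at most one negative eigenvalue, a case that is already **NP**-hard. For such programs we obtain an exact deterministic algorithm whose running time is $\varphi^{m+o(m)}$ times a polynomial in the input length, where $\varphi=(1+\sqrt5)/2<1.62$. We also prove that they have at most $\varphi^{m+1}$ strict local minima, and that McMullen's upper bound theorem holds for these minima, although they need not be vertices. The corresponding questions for arbitrary Hessians are left open.

## 1 One negative eigenvalue allows many minima.

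We study the problem

$$\begin{array}{rl}\text{minimize}& f(x)=x^THx+c^Tx\\ \text{subject to}& Ax\ge b,\end{array}$$

where $H$ is a symmetric $n\times n$ matrix and $A$ has rows $a_1^T,\dots,a_m^T$. **Throughout, $H$ has at most one negative eigenvalue**, counted with multiplicity. Its rank is unrestricted. Linear equations may be eliminated beforehand and are not counted in $m$.

For the counting results the data are arbitrary real numbers. For the algorithm they are rational, of total length $L$. To *solve* the problem means to return an exact global minimum, or to report correctly that the problem is infeasible or unbounded.

The inequalities may be grouped into $m_1$ one-sided constraints and $m_2$ two-sided constraints $\beta\le a^Tx\le\beta'$, so that $m=m_1+2m_2$. Put

$$N=\varphi^{m_1}\,5^{m_2/2}.$$

Since $\sqrt5<\varphi^2$, we always have $N\le\varphi^m$. For a box in $\mathbb R^n$ we have $N<2.24^n$, whereas the box has $3^n$ faces. The *rank* of a feasible point is the rank of the rows of $A$ that are active there.

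The proof by Vavasis [1990] that quadratic programming is in **NP** recovers an optimum from its active set by linear algebra. Pardalos and Vavasis [1991] showed that one negative eigenvalue suffices for **NP**-hardness. Vavasis [1992] gave an approximation scheme for this case, but its cost is polynomial in $1/\epsilon$, so it does not give an exact algorithm with an exponent depending only on $m$. Polynomial exact algorithms are known under sparsity assumptions, for example over a box when the graph of $H$ is a forest (Del Pia and Khajavirad [2026]).

If $f$ is concave, its strict local minima are vertices, and the upper bound theorem of McMullen [1970] gives an exponential saving over $2^m$. That reasoning fails when $H$ has many positive eigenvalues. Minima may then lie inside faces of any dimension, and a simplex with $m$ facets has $2^m-1$ faces. For an arbitrary quadratic function on this simplex, the maximum number of strict local minima has growth rate between about $1.4933$ and $2$ (Broom, Cannings and Vickers [1993]; Bomze, Schachinger and Ullrich [2018]). We know of no earlier bound $(2-\epsilon)^m$ for the class considered here, either on the number of minima or on the running time.

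We prove that the problem can be solved in time $N\cdot2^{O(\sqrt m\log m)}\cdot L^{O(1)}$. We also prove that it has at most $\varphi N$ strict local minima, and that those of rank $d$ obey McMullen's bound for the vertices of a $d$-polytope with $m$ facets. The formal statements are Theorems 1–3 at the end of the report.

Several tools are borrowed. Splitting the active constraints in two by a linear function goes back to McMullen [1970]; see also Seidel [1995]. Counting by pairs of sets follows Alon and Kalai [1985] and Tuza [1987]. Convexifying a quadratic with a product of linear inequalities is the reformulation technique of Sherali and Tuncbilek [1995]. The new steps are an inequality that makes the splitting work on faces of positive dimension, and a polynomial-time search that recovers an optimum from one part of the split.

We begin with examples that limit what can be proved. They are deformed products of polygons in the manner of Amenta and Ziegler [1999], arranged so that the objective telescopes.

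Let $q\ge4$ be even and let $k\ge1$. The variables are $t_i,h_i$ for $i=1,\dots,k$. Set $t_0=0$ and $z_i=t_{i-1}/(2q)$. For each $i$ impose the $q$ inequalities

$$h_i\ge(2l+1)t_i-l(l+1)-(-1)^lz_i\quad(l=0,\dots,q-2),\qquad h_i\le(q-1)(t_i-z_i).$$

If $|z_i|<1/2$, the numbers $\tau_l=l+(-1)^lz_i$, for $l=0,\dots,q-1$, are increasing. Substitution shows that the inequalities then describe the polygon with vertices $(\tau_l,\tau_l^2-z_i^2)$. In particular $|t_i|<q$, so by induction $|z_i|<1/2$ for all $i$ at every feasible point.

The polygon is inscribed in a parabola. Hence $h_i+z_i^2-t_i^2\ge0$ on it, with equality only at the vertices. With $\rho=(2q)^{-2}$, take

$$f=\sum_{i=1}^k\rho^{k-i}(h_i+z_i^2-t_i^2)=\sum_{i=1}^k\rho^{k-i}h_i-t_k^2 .$$

This objective has one negative eigenvalue. It has exactly $q^k$ global minima, each of rank $2k$, and there are $m=qk$ constraints.

Taking $q=4$ gives $2^{m/2}$ minima. For fixed even $d$, taking $k=d/2$ gives $\Omega(m^{d/2})$ minima of rank $d$. For odd $d\ge3$, add a variable $y\ge0$ and add $y$ to the objective; this gives $\Omega(m^{\lfloor d/2\rfloor})$.

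## 2 Half of the active set determines a strict local minimum

If $H$ is positive semidefinite, there is at most one strict local minimum. Moreover, a convex quadratic program can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan [1980]). So we assume that $H$ has exactly one negative eigenvalue.

Choose $e$ with $e^THe<0$ and put $w=He$. For rational data, symmetric Gaussian elimination finds such an $e$ in polynomial time. Then

$$v^THv\ge0\qquad\text{whenever } w^Tv=0,\tag{1}$$

because otherwise $H$ would be negative definite on the plane spanned by $e$ and $v$. We call $w^Tx$ the *height* of $x$. By (1), $f$ is convex on every hyperplane of constant height. Note that $-w$ also satisfies (1).

A *tilt* for $w$ is a pair $(p,\lambda)\in\mathbb R^n\times\mathbb R^m$ such that

$$w^Tp=1,\qquad 2Hp+A^T\lambda=0,\qquad p^THp\le0.\tag{2}$$

If $(p,\lambda)$ is a tilt for $w$, then $(-p,-\lambda)$ is a tilt for $-w$.

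**Claim 1.** *Every tilt satisfies*

$$\delta^TH\delta+(w^T\delta)(\lambda^TA\delta)\ge0\qquad\text{for all }\delta\in\mathbb R^n.\tag{3}$$

To prove this, apply (1) to $v=\delta-(w^T\delta)p$. We get

$$0\le\delta^TH\delta-2(w^T\delta)\,p^TH\delta+(w^T\delta)^2\,p^THp .$$

The last term is nonpositive, and $-2p^TH\delta=\lambda^TA\delta$. This gives (3).

For a set $D$ of indices, write $A_D$ for the corresponding rows of $A$.

**Claim 2.** *If $H$ is positive definite on $Z=\ker A_D$, there is a tilt with $\lambda_j=0$ for all $j\notin D$.*

Since $H$ is positive definite on $Z$, we can write $e=p_0+z_0$, where $z_0\in Z$ and $p_0^THz=0$ for all $z\in Z$. Then

$$w^Tp_0=e^THp_0=p_0^THp_0=e^THe-z_0^THz_0<0 .$$

Put $p=p_0/(w^Tp_0)$. Then $w^Tp=1$ and $p^THp<0$. The vector $Hp$ is orthogonal to $Z$, so it is a combination of the rows of $A_D$. This supplies $\lambda$ and proves the claim.

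We use this tilt to split $D$. Let $d=|D|$.

- If at most $d/2$ entries of $\lambda$ are negative, give $D$ the *sign* $\sigma=+1$.
- Otherwise fewer than $d/2$ entries are positive. Give $D$ the sign $\sigma=-1$, and replace $(p,\lambda)$ by $(-p,-\lambda)$.

In both cases we now have a tilt for $\sigma w$. Let $R=\{j:\lambda_j<0\}$. Then $R\subseteq D$, and

$$2|R|\le d\ \text{ if }\sigma=+1,\qquad 2|R|\le d-1\ \text{ if }\sigma=-1.\tag{4}$$

Now let $x$ be a strict local minimum. Choose a maximal linearly independent set of active rows, and call its index set $D(x)$. For $z\in\ker A_{D(x)}$, both $x+\epsilon z$ and $x-\epsilon z$ are feasible for small $\epsilon$. Strictness therefore gives $z^THz>0$ when $z\ne0$. So Claim 2 applies and provides a sign $\sigma(x)$ and a set $R(x)$. No nondegeneracy is assumed.

**Claim 3.** *Let $x$ and $y$ be distinct strict local minima. If every constraint in $R(x)$ is active at $y$, then $\sigma(x)\,w^Ty>\sigma(x)\,w^Tx$.*

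Put $\delta=y-x$. First-order optimality at the two points gives

$$\nabla f(x)^T\delta\ge0\ge\nabla f(y)^T\delta .$$

Subtracting shows that $\delta^TH\delta\le0$. If equality held, then also $\nabla f(x)^T\delta=0$, and $f$ would be constant on the segment from $x$ to $y$. This contradicts strictness, so $\delta^TH\delta<0$.

Let $\lambda$ belong to the tilt attached to $x$. Then

$$\lambda^TA\delta=\sum_{j\in D(x)}\lambda_j(a_j^Ty-b_j)\ge0,$$

because the terms with $\lambda_j<0$ vanish. Inequality (3), applied with $\sigma(x)w$, now forces $\sigma(x)\,w^T\delta>0$. This proves the claim.

Thus $x$ is the unique lowest, or the unique highest, strict local minimum on the face defined by $R(x)$. We turn this into two counts.

The first uses a theorem of Frankl [1982]. Let $(R_a,S_a)$, for $a=1,\dots,M$, be pairs of disjoint sets with $|R_a|\le i$ and $|S_a|\le k$. If $R_a\cap S_{a'}\ne\emptyset$ whenever $a'<a$, then $M\le\binom{k+i}{i}$.

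List the strict local minima of rank $d$ and sign $\sigma$ as $x_1,x_2,\dots$, in order of nondecreasing $\sigma w^Tx$. This list is finite, since by Claim 3 its members have distinct sets $R(x)$. Put $R_a=R(x_a)$, and let $S_a$ be the complement of $D(x_a)$ in $\{1,\dots,m\}$.

If $a'<a$, Claim 3 shows that some constraint in $R_a$ is inactive at $x_{a'}$. That constraint lies in $S_{a'}$. So Frankl's theorem applies with $k=m-d$ and with $i$ given by (4). Adding over the two signs, the number of strict local minima of rank $d\ge1$ is at most

$$\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.\tag{5}$$

For $m>d$ this is exactly McMullen's number.

The second count treats all ranks together. Choose a random set $J$ of indices, deciding independently for each constraint.

- A one-sided constraint is put in $J$ with probability $\varphi^{-2}$ and left out with probability $\varphi^{-1}$.
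- For a two-sided constraint there are three outcomes. Each side alone is put in $J$ with probability $1/(\varphi\sqrt5)$, and neither side with probability $1/\sqrt5$.

Call $(R,D)$ a *pattern* if $R\subseteq D$ and $D$ contains at most one side of each two-sided constraint. The pairs constructed above are patterns, by linear independence. The probability that $R\subseteq J\subseteq D$ is a product with one factor for each constraint:

| | no index in $D$ | an index in $R$ | an index in $D\setminus R$ |
|---|---|---|---|
| one-sided | $\varphi^{-1}$ | $\varphi^{-2}$ | $1$ |
| two-sided | $1/\sqrt5$ | $\varphi^{-1}/\sqrt5$ | $\varphi/\sqrt5$ |

Therefore

$$\Pr[R\subseteq J\subseteq D]=N^{-1}\varphi^{\,|D|-2|R|}.\tag{6}$$

For distinct strict local minima $x$ and $y$ of the same sign, these events are disjoint. If both occurred, we would have $R(x)\subseteq D(y)$ and $R(y)\subseteq D(x)$, and Claim 3 would place each point strictly above the other.

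By (4) and (6), each event has probability at least $1/N$ when the sign is $+1$, and at least $\varphi/N$ when the sign is $-1$. Hence the total number of strict local minima is at most

$$N+N/\varphi=\varphi N.\tag{7}$$

## 3 The algorithm when the feasible region is bounded

The argument of Section 2 identifies a minimum but does not compute it. Making the constraints in $R$ active leaves a problem that is in general still nonconvex. We now show that a global minimum can nevertheless be recovered in polynomial time. In this section the feasible region $\Pi$ is nonempty and bounded.

Following Vavasis [1990], choose a global minimum $x^*$ with as many active constraints as possible. It need not be strict. Let $D$ index a maximal linearly independent set of its active rows.

The matrix $H$ is positive definite on $\ker A_D$. Indeed, for $z\ne0$ in this kernel, optimality gives $\nabla f(x^*)^Tz=0$ and $z^THz\ge0$. If $z^THz=0$, then $f$ is constant on the line $x^*+\mathbb Rz$. Since $\Pi$ is bounded, we could follow this line until another constraint became active, contrary to the choice of $x^*$.

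So Claim 2 gives a sign $\sigma$, a tilt $(p^*,\lambda^*)$ and a set $R\subseteq D$ with $2|R|\le|D|$. The algorithm will try both signs, so we write $w$ for $\sigma w$ from now on.

The point $x^*$ is the only $x$ for which $A_Dx=b_D$ and $2Hx+c$ lies in the row space of $A_D$. By Cramer's rule, its height $t^*=w^Tx^*$ is a rational number with denominator at most $\Delta$, for a number $\Delta=2^{L^{O(1)}}$ that can be computed in advance.

Given a set $J$ of indices, let

$$F=\{x\in\Pi:\ a_j^Tx=b_j\text{ for all }j\in J\}.$$

We search for $t^*$ by bisection over the heights attained on $F$. At a trial height $t$, first compute a point $y$ minimizing $f$ on $\{x\in F:w^Tx=t\}$. By (1), this is a convex quadratic program.

Next consider the following system in unknowns $p,\lambda,s,\gamma$:

$$\begin{gathered}
w^Tp=1,\qquad 2Hp+A^T\lambda=0,\\
\nabla f(y)+\big(\lambda^T(Ay-b)\big)\,w=A^Ts-\gamma w,\\
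s^T(Ay-b)=0,\qquad \gamma\ge0,\qquad \lambda_j\ge0,\ s_j\ge0\quad(j\notin J).
\end{gathered}\tag{8}$$

We say that $t$ *passes* if (8) has a solution with $p^THp\le0$. Since $y$ is fixed, system (8) is linear. Also $p^THp$ is convex on the hyperplane $w^Tp=1$. So a second convex quadratic program decides whether $t$ passes.

The meaning of the test is as follows. Suppose $(p,\lambda)$ is a tilt with $\lambda_j\ge0$ for $j\notin J$. Put

$$\ell(x)=\lambda^T(Ax-b),\qquad h(x)=f(x)+(w^Tx-t)\,\ell(x),\qquad F^-=\{x\in F:w^Tx\le t\}.$$

The function $h$ is convex by (3), and it agrees with $f$ at height $t$. Since $\ell\ge0$ on $F$, we have $h\le f$ on $F^-$. The conditions on $s$ and $\gamma$ in (8) are precisely the Karush–Kuhn–Tucker conditions for $y$ to minimize $h$ on $F^-$. They are necessary and sufficient, because $h$ is convex and $F^-$ is a polyhedron.

**Claim 4.** *Suppose $R\subseteq J\subseteq D$, and let $t$ be a height attained on $F$.*

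*(a) If $t\le t^*$, then $t$ passes.*

*(b) If $t>t^*$ and $t$ passes, then $y$ is a global minimum of $f$ on $\Pi$.*

Note first that $x^*\in F$, since $J\subseteq D$.

For (b), form $h$ from the solution of (8) that made $t$ pass. We have $x^*\in F^-$, so

$$f(y)=h(y)\le h(x^*)\le f(x^*).$$

For (a), use the tilt $(p^*,\lambda^*)$. It has the required signs because $R\subseteq J$. Also $\ell(x^*)=0$, because $\lambda^*$ is supported on $D$. Hence, for every $x\in F$,

$$\nabla h(x^*)^T(x-x^*)=\nabla f(x^*)^T(x-x^*)+(t^*-t)\,\ell(x)\ge0 .$$

By convexity, $x^*$ minimizes $h$ on all of $F$.

Now take any $x\in F^-$. The segment from $x$ to $x^*$ contains a point $x'$ of height $t$, and

$$h(y)=f(y)\le f(x')=h(x')\le\max\{h(x),h(x^*)\}=h(x).$$

So $y$ minimizes $h$ on $F^-$. The multipliers $s$ and $\gamma$ therefore exist, and $t$ passes. This proves the claim.

The procedure $\mathrm{Search}(J)$ is the following.

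1. If $F$ is empty, stop. Otherwise compute by linear programming the interval $[\alpha,\beta]$ of heights attained on $F$.
2. While $\beta-\alpha\ge\Delta^{-2}$, let $t=(\alpha+\beta)/2$, and compute and record the point $y$. Set $\alpha=t$ if $t$ passes, and $\beta=t$ otherwise.
3. The final interval contains at most one rational number with denominator at most $\Delta$. If there is one, find it by continued fractions, and record a minimum of $f$ on $F$ at that height.

There are polynomially many iterations, and each solves two convex quadratic programs of polynomial length. So the procedure takes polynomial time for every $J$, and it records only feasible points.

If $R\subseteq J\subseteq D$, it records a global minimum. Indeed, by Claim 4, either such a point is recorded in step 2, or $t^*$ remains in $[\alpha,\beta]$ throughout. In the second case step 3 finds $t^*$. The slice of $F$ at that height contains $x^*$, so the point recorded is optimal.

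In particular we may take $J=R$. One sign and at most half of the indices in $D$ thus suffice to compute an optimum in polynomial time.

By (6), a random $J$ satisfies $R\subseteq J\subseteq D$ with probability at least $1/N$. We remove the randomness with products of greedy covers, a device used for satisfiability by Dantsin et al. [2002].

Let $g=\lceil\sqrt m\,\rceil$. Divide the inequalities into at most $g$ blocks of at most $g+1$ inequalities each, keeping together the two sides of each two-sided constraint. For a block $B$, define $N_B$ in the same way as $N$. Then $\prod_BN_B=N$.

Call $|D'|-2|R'|$ the *excess* of a pattern $(R',D')$, and say that $J'$ *covers* the pattern if $R'\subseteq J'\subseteq D'$. A block has at most $3^{g+1}$ patterns and at most $2g+3$ possible excesses.

Fix a block $B$ and an excess $\eta$ that occurs in it. By (6), a random subset of $B$ covers each pattern of excess $\eta$ with probability $\pi=\varphi^{\eta}/N_B\le1$. So in any collection of these patterns, some subset of $B$ covers a fraction at least $\pi$. Choosing subsets greedily, we obtain a family $\mathcal J_{B,\eta}$ that covers all of them, with

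$$|\mathcal J_{B,\eta}|\le1+\frac{(g+1)\ln3}{\pi}\le(2g+3)\,N_B\,\varphi^{-\eta}.$$

All these families can be built by exhaustive search in time $2^{O(g)}$.

For each choice of excesses $(\eta_B)$ with $\sum_B\eta_B\ge0$, form all unions of one member from each $\mathcal J_{B,\eta_B}$. Let $\mathcal J$ be the resulting list. There are at most $(2g+3)^g$ choices of excesses, and each contributes at most $(2g+3)^gN$ unions. Hence

$$|\mathcal J|\le(2g+3)^{2g}N=N\cdot2^{O(\sqrt m\log m)}.$$

The pattern $(R,D)$ of $x^*$ has nonnegative excess, and excess is additive over the blocks. Therefore some member of $\mathcal J$ covers it.

The algorithm runs $\mathrm{Search}(J)$ for both signs and every $J\in\mathcal J$, and returns the best point recorded. That point is a global minimum.

## 4 The algorithm when the feasible region is unbounded

Infeasibility is detected by linear programming, so assume $\Pi\ne\emptyset$. We cannot enclose the problem in a large box, since $2n$ more inequalities would spoil the exponent. We show that one additional inequality is enough.

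First we arrange that $A$ has full column rank. By a rational change of coordinates, write $x=(u,z)$, where the constraints involve only $u$ and their matrix has full column rank. If the $z$-block of $H$ is not positive semidefinite, the problem is unbounded.

Otherwise, after a further change of coordinates, $z=(z_1,z_2)$ and this block is the direct sum of a positive definite matrix on $z_1$ and the zero matrix on $z_2$. The optimal $z_1$ is an affine function of $u$. Substituting it leaves an objective

$$f_0(u)+z_2^T(Gu+r).$$

Linear programming decides whether $Gu+r$ is nonzero at some feasible $u$. If it is, the problem is unbounded. If not, we discard $z_2$. The Hessian of $f_0$ is a restriction of $H$ to a subspace, so it has at most one negative eigenvalue. The constraints are unchanged, and the reduction takes polynomial time.

We may now assume that $A$ has full column rank. Then for every $v$ the set

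$$\Pi_v=\Big\{x\in\Pi:\ \sum_j(a_j^Tx-b_j)\le v\Big\}$$

is bounded. To choose $v$ we use three facts proved by Vavasis [1990] for all rational quadratic programs.

1. If the minimum exists, it is attained at a rational point of polynomial length.
2. If the problem is feasible and the minimum does not exist, then $f$ is unbounded below on $\Pi$.
3. If $f(x)\le K$ has a feasible solution, it has a rational one of length polynomial in $L$ and the length of $K$.

By the first fact, we can compute an integer $K$ of polynomial length that is smaller than the minimum whenever the minimum exists. By all three, we can then compute an integer $v$ of polynomial length with the following property. If the minimum exists, $\Pi_v$ contains a global minimum. If it does not, $\Pi_v$ contains a point with $f(x)\le K$.

Now minimize $f$ on $\Pi_v$ by the method of Section 3. If the optimal value is at most $K$, report that the problem is unbounded. Otherwise the point found is a global minimum on $\Pi$. The extra inequality multiplies $N$ only by $\varphi$.

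We can now state the results.

**Theorem 1** *A rational quadratic program of length $L$, whose Hessian has at most one negative eigenvalue and which has $m_1$ one-sided and $m_2$ two-sided linear constraints, can be solved exactly by a deterministic algorithm in time*

$$\varphi^{m_1}\,5^{m_2/2}\cdot2^{O(\sqrt m\log m)}\cdot L^{O(1)},\qquad m=m_1+2m_2 .$$

*In particular, it can be solved in time $1.62^m\,L^{O(1)}$.*

PROOF. The convex case is polynomial. Otherwise, the present section reduces the problem to one with a bounded feasible region and one more inequality, and Section 3 solves that problem within the stated time. ∎

**Theorem 2** *A quadratic program with real data, whose Hessian has at most one negative eigenvalue, has at most $\varphi^{m_1+1}5^{m_2/2}\le\varphi^{m+1}$ strict local minima. For $1\le d\le m$, the number of them that have rank $d$ is at most*

$$\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1},$$

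*whatever the number of variables. For each fixed $d$, the order of growth $m^{\lfloor d/2\rfloor}$ is attained. When $4$ divides $m$, the total can be as large as $2^{m/2}$.*

PROOF. The upper bounds are (7) and (5). The examples for $d\ge2$ are in Section 1. For $d=1$, minimize $y$ subject to $y\ge0$. ∎

For homogeneous problems one more negative eigenvalue can be allowed.

**Theorem 3** *Let $M$ be a rational symmetric matrix with at most two negative eigenvalues, and let $A$ be a rational matrix with $m$ rows. Whether $x^TMx\ge0$ on the cone $Ax\ge0$ can be decided in time $1.62^m\,L^{O(1)}$. In particular, copositivity of such an $n\times n$ matrix can be decided in time $1.62^n\,L^{O(1)}$.*

PROOF. If $M$ is positive semidefinite, the answer is yes. Otherwise choose a rational $e$ with $e^TMe<0$. By Sylvester's law of inertia, the restriction of $M$ to the hyperplane $e^TMx=0$ has at most one negative eigenvalue.

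By positive scaling, the form takes a negative value on the cone if and only if it does so at a point of the cone with $e^TMx\in\{-1,0,1\}$. For each of these three equations, eliminate one variable and apply Theorem 1. ∎

These results do not settle the general case. With $r$ negative eigenvalues the height becomes a vector in $\mathbb R^r$, and the single product in (3) becomes a sum of $r$ products. Claims 3 and 4 both depend on heights being totally ordered, and we have no substitute for this even when $r=2$. We do not know whether every quadratic program can be solved exactly in time $(2-\epsilon)^mL^{O(1)}$. For one negative eigenvalue, Theorem 2 places the growth rate of the number of strict local minima between $\sqrt2$ and $\varphi$, and we do not know its value.
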